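\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\MISE}{\operatorname{MISE}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\len}{\mathcal{H}^1}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Network histograms and the necessity of graphon smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network histogram is a blockmodel fitted with groups of a common size, called the bandwidth. It is known to work well when the graphon can be rearranged to be smooth. We prove a converse. For every graphon, and for most bandwidths in each dyadic range, the error of the best histogram is comparable to the best tradeoff between distance to a smooth function and the gradient norm of that function. Consequently, at the bandwidths recommended by Olhede and Wolfe, their oracle rate is attainable if and only if the graphon is equivalent to one with a square-integrable gradient, and it can be improved only for the constant graphon. In this Sobolev case we find the exact asymptotic constant of the approximation error. We also determine the order of the risk of the maximum likelihood histogram at each individual nonconstant graphon, averaged over a dyadic range of bandwidths. This last result assumes the usual upper and lower bounds on edge probabilities, and a growing number $k$ of groups with $k^2\log k$ at most the average degree.
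\end{abstract}

This article asks which networks a network histogram can summarize well. The histogram of Olhede and Wolfe~\cite{OW} divides $n$ nodes into groups of size $h$ and records the edge densities between groups. Suppose that the edge density is $\rho_n$, that the graphon has gradient bounded by $M$, and that an oracle supplies the latent order of the nodes. Theorem~1 of~\cite{OW} then bounds the mean integrated square error, to first order, by
\begin{equation}\label{eq:OW}
2M^2(h/n)^2+M^2/n+1/(h^2\rho_n).
\end{equation}
For $h\propto\rho_n^{-1/4}\sqrt n$ this is of order $1/(n\sqrt{\rho_n})$. We determine how far the hypothesis can be weakened at these bandwidths, and how far the conclusion can be strengthened.

Later work has dealt mainly with upper bounds and worst cases. Rates for estimated labels were given in~\cite{WO}. Minimax rates for the matrix of edge probabilities appear in~\cite{GLZ,KTV}, and the oracle inequalities of~\cite{KTV,GK} bound the risk in terms of the best blockmodel approximation. These results do not identify the approximation error of a given graphon. Janson and Olhede~\cite{JO} show that smoothness on $[0,1]$ is a real restriction, which leaves open whether the histogram needs it.

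There is reason to think that it might not. The groups of a histogram carry no order, and if their sizes are free, then a blockmodel is fitted without bias in spite of its jumps. We will show that a common group size changes the picture. At most bandwidths, equal groups cannot respect a given division of the nodes, so some group must straddle it. If such groups are always nearly homogeneous, then the node types are joined by a short spanning tree. A tour of this tree gives a smooth ordering.

The closest precedents lie outside network analysis. Inverse theorems for splines on uniform meshes also play several mesh sizes against one another~\cite[Ch.~12]{DL}, but there the order of the domain is given. For approximation of a measure on the line by $N$ equal atoms, Xu and Berger~\cite{XB} give a sufficient condition for the rate $1/N$, with its constant, and show that a gap in the support slows convergence. Bencheikh and Jourdain~\cite{BJ} give a weaker necessary condition. Both use the order of the line. Here the order has to be constructed, and the construction also characterizes the rate $1/N$ in any separable Hilbert space.

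\section{From network histograms to curves}

\subsection{The model and the estimators}

A \emph{kernel} is a symmetric function in $L^2((0,1)^2)$. A \emph{graphon} is a bounded nonnegative kernel with integral one. Given independent uniform variables $\xi_1,\dots,\xi_n$, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho_nf(\xi_i,\xi_j)\le1$. Kernels are compared by the pseudometric
\[
\delta(f,g)=\inf_\sigma\|f^\sigma-g\|,\qquad f^\sigma(x,y)=f(\sigma(x),\sigma(y)),
\]
where $\|\cdot\|$ is the $L^2$ norm and $\sigma$ ranges over measure-preserving bijections of $[0,1]$. Allowing all couplings of two uniform variables in place of $\sigma$ gives the same infimum~\cite[Ch.~8]{Lov}. Indeed, for step kernels any coupling is realized by exchanging intervals, and step kernels are dense. We call $g$ a \emph{version} of $f$ if $\delta(f,g)=0$. All versions of a graphon generate the same random graph.

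For $0<t\le1/2$, let $\cP_t$ divide $[0,1]$ into $k=\lfloor1/t\rfloor$ consecutive intervals, the first $k-1$ of length $t$. Let $P_t$ be the operator that averages over these intervals. A \emph{histogram with bandwidth $h$} is any random step kernel $\tilde f$ on $\cP_{h/n}\times\cP_{h/n}$. It may depend on $A$, on $\xi$, and even on $f$. As in~\cite{OW}, its risk is $\MISE(\tilde f)=\E\delta(f,\tilde f)^2$.

Two histograms are defined in~\cite{OW}. Let $\mathcal Z_k$ be the set of labelings of the nodes with $k-1$ groups of size $h$ and a last group holding the rest. Let $\bar A_{ab}(z)$ be the edge density between groups $a$ and $b$. The \emph{oracle histogram} $\hat f^*_h$ has heights $\bar A_{ab}(\tilde z)/\rho_n$, where $\tilde z_i=\min(\lceil R_i/h\rceil,k)$ and $R_i$ is the rank of $\xi_i$. The \emph{maximum likelihood histogram} $\hat f_h$ has heights $\bar A_{ab}(\hat z)/\hat\rho_n$, with $0/0=0$. Here $\hat z$ maximizes the blockmodel profile likelihood over $\mathcal Z_k$, and $\hat\rho_n$ is the observed edge density.

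\subsection{Approximation by blocks and by smooth kernels}

The least possible error at relative bandwidth $t$ is
\[
B_f(t)=\inf\{\delta(f,s)^2: s\text{ is a step kernel on }\cP_t\times\cP_t\}.
\]
Every histogram with bandwidth $h$ satisfies
\begin{equation}\label{eq:floor}
\MISE(\tilde f)\ge B_f(h/n).
\end{equation}
The function $B_f$ is Borel, since it is an infimum of continuous functions on each interval where $\lfloor1/t\rfloor$ is constant.

Let $H^1$ be the space of kernels with a square-integrable weak gradient, and put
\[
S_f(t)=\inf_{g\in H^1}\bigl\{\delta(f,g)^2+t^2\|\nabla g\|^2\bigr\}.
\]
This is a squared $K$-functional~\cite[Ch.~6]{DL}, taken up to rearrangement. The function $S_f(t)$ is nondecreasing and $S_f(t)/t^2$ is nonincreasing. By Poincar\'e's inequality, $S_f(1)>0$ unless $f$ is constant.

\subsection{The rows of a kernel}

Let $\HH$ be a separable Hilbert space. We write $|\cdot|$ for its norm, and also for the Lebesgue measure of a set. The \emph{law} of a map from an interval to $\HH$ is the image of Lebesgue measure. A \emph{curve} is an absolutely continuous map $v$ on a compact interval with finite energy $E(v)=\int|v'|^2$. For a probability measure $\mu$ on $\HH$ with finite second moment, define
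\[
Q_\mu(t)=\inf\{\|v-P_tv\|^2: v:[0,1]\to\HH\text{ has law }\mu\}.
\]
Equivalently, $Q_\mu(t)^{1/2}$ is the Wasserstein distance $W_2$ from $\mu$ to the set of measures $\sum_{I\in\cP_t}|I|\,\delta_{c_I}$ with $c_I\in\HH$.

A kernel $f$ has a row map $v_f(x)=f(x,\cdot)\in L^2(0,1)$, whose law we call $\mu_f$. It lies in $H^1$ exactly when $v_f$ agrees almost everywhere with a curve, and then $\|\nabla f\|^2=2E(v_f)$. We shall use the following fact.
\begin{itemize}
\item[(R)] Every map $v$ on $[0,1]$ with law $\mu_f$ is, up to a linear isometry, the row map of a version of $f$.
\end{itemize}
To see this, write $f=\sum_j\lambda_je_j\otimes e_j$ with orthonormal $e_j$ and $\lambda_j\ne0$. The functions $e_j'=\langle v,e_j\rangle/\lambda_j$ have the same joint law as the $e_j$, so they too are orthonormal. Put $g=\sum_j\lambda_je_j'\otimes e_j'$. Its row map is $v$ followed by $e_j\mapsto e_j'$, and a coupling of uniform variables with $v_f(X)=v(Y)$ shows that $\delta(f,g)=0$.

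We identify kernels with Hilbert--Schmidt operators. With $P=P_t$, orthogonality and symmetry give
\begin{equation}\label{eq:split}
\|g-PgP\|^2=\|(1-P)g\|^2+\|(1-P)gP\|^2 .
\end{equation}
Since $\|(1-P)g\|=\|v_g-Pv_g\|$, this identity and (R) yield
\begin{equation}\label{eq:QB}
Q_{\mu_f}(t)\le B_f(t)\le2Q_{\mu_f}(t).
\end{equation}

\section{Necessity of smoothness}

\subsection{A two-sided bound for every graphon}

Our first result makes no regularity assumption and is not asymptotic.

\begin{theorem}[Histogram error and smoothness]\label{thm:two}
Every kernel $f$ satisfies $B_f(t)\le\frac32S_f(t)$ for $0<t\le1/2$. Conversely, let $K\ge2$ and $0<\eta<1$. Then
\[
B_f(1/u)\ge\frac{\eta}{15000}\,S_f(1/K)
\]
for all $u\in[K,2K]$ outside a set of Lebesgue measure at most $\eta K$.
\end{theorem}

\begin{proof}
The intervals of $\cP_t$ are shorter than $2t$, so Poincar\'e's inequality gives $\|g-P_tgP_t\|\le(2t/\pi)\|\nabla g\|$. The triangle and Cauchy--Schwarz inequalities then give $B_f\le(1+4/\pi^2)S_f$.

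For the converse, write $|x|_{\mathbb Z}$ for the distance from $x$ to the integers. For a probability measure $\nu$ on $[K,2K]$, set
\[
\psi(m,u)=\min\{|mu|_{\mathbb Z},|(1-m)u|_{\mathbb Z}\},\qquad
\kappa(\nu)=\inf_{\frac1{2K}\le m\le1-\frac1{2K}}\int\psi(m,u)\,d\nu(u).
\]
We prove that
\begin{equation}\label{eq:key}
\int B_f(1/u)\,d\nu(u)\ge\frac{\kappa(\nu)}{900}\,S_f(1/K).
\end{equation}
Assume that $\kappa=\kappa(\nu)>0$, and let $\varepsilon$ exceed the left side. For some $t_0\in[1/(2K),1/K]$ there is a step kernel $s$ on $\cP_{t_0}\times\cP_{t_0}$ with $\delta(f,s)^2<\varepsilon$. Since $Q_{\mu_s}\le B_s\le2B_f+2\varepsilon$, we have $\int Q_{\mu_s}(1/u)\,d\nu\le4\varepsilon$. By Proposition~\ref{prop:order} in Appendix~\ref{app:one}, we can reorder the intervals of $s$ so that its successive rows $c_1,c_2,\dots$ satisfy
\[
\Lambda:=\sum_a|c_{a+1}-c_a|^2\le192K\varepsilon/\kappa .
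\]

Let $T$ be the moving average over centered windows of length $t_0$, with even reflection at $0$ and $1$. It is a self-adjoint contraction on $L^2(0,1)$. Every step has length at least $t_0$, so $T$ replaces the jumps of $v_s$ by disjoint linear ramps of length $t_0$. Hence
\begin{equation}\label{eq:ramp}
E(Tv_s)=\Lambda/t_0,\qquad\|v_s-Tv_s\|^2=\Lambda t_0/12 .
\end{equation}
The kernel $g=TsT$ therefore satisfies $\|\nabla g\|^2\le4K\Lambda$ and $\|s-g\|^2\le4\|s-Ts\|^2\le\Lambda/(3K)$. It follows that
\[
S_f(1/K)\le2\varepsilon+\frac{14\Lambda}{3K}\le2\varepsilon+\frac{896\,\varepsilon}{\kappa}\le\frac{900\,\varepsilon}{\kappa},
\]
which proves~\eqref{eq:key}.

Suppose that the asserted bound fails on a set of measure greater than $\eta K$, and take $\nu$ uniform on that set. Lemma~\ref{lem:equi}(a) gives $\kappa(\nu)\ge\eta/16$, contradicting~\eqref{eq:key}.
\end{proof}

The exceptional set cannot be removed. For a nonconstant blockmodel with two equal communities, moving the community boundary to the nearest bin edge gives $B_f(1/u)\le C|u/2|_{\mathbb Z}/u$ for $u\ge4$. On the other hand, $S_f(t)\asymp t$ by Corollary~\ref{cor:jump} below. This example also shows that the linear dependence on $\eta$ is optimal.

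\subsection{The exact limit of the approximation error}

For a measure $\mu$ on $\HH$, and with $B(y,r)$ the closed ball, define
\[
p_\mu(y)=\lim_{r\downarrow0}\frac{\mu(B(y,r))}{2r},\qquad J(\mu)=\int p_\mu^{-2}\,d\mu .
\]
When $\mu$ is the law of a curve, the limit exists in $(0,\infty]$ for $\mu$-almost every $y$, by Lemma~\ref{lem:dens}.

\begin{theorem}[Saturation]\label{thm:sat}
Let $f$ be a kernel.
\begin{itemize}
\item[(a)] If $f$ has no version in $H^1$, then $S_f(t)/t^2\to\infty$ as $t\to0$. For each $C$, the proportion of $u\in[K,2K]$ with $u^2B_f(1/u)\le C$ then tends to zero as $K\to\infty$.
\item[(b)] If $f$ has a version $g\in H^1$, and $J=J(\mu_g)$, then
\[
\lim_{t\to0}B_f(t)/t^2=J/6 .
\]
The infimum of $\|\nabla g\|^2$ over all such versions lies between $2J$ and $8J$. If the row curve of $g$ is injective, then $2J=\|\nabla g\|^2$.
\end{itemize}
\end{theorem}

\begin{proof}
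(a) If the monotone function $S_f(t)/t^2$ is bounded, there are kernels $g_j$ with $\delta(f,g_j)\to0$ and $\|\nabla g_j\|$ bounded. The norms $\|g_j\|$ are bounded too. By Rellich's theorem a subsequence converges in $L^2$ to some $g\in H^1$, and $\delta(f,g)=0$. This proves the first claim, and Theorem~\ref{thm:two} gives the second.

(b) Write $\mu=\mu_g$. Proposition~\ref{prop:quant} in Appendix~\ref{app:two} gives $Q_\mu(t)/t^2\to J/12$. Thus $\limsup B_f(t)/t^2\le J/6$ by~\eqref{eq:QB}.

For the lower bound, assume $g\neq0$ and put $P=P_t$. Choose a rearrangement $G$ of $g$ with $\|G-PGP\|^2\le B_f(t)+t^3$. Then $\|(1-P)G\|=O(t)$ by~\eqref{eq:split}. Fix $m$, and let $\Pi$ project onto the eigenfunctions of $G$ whose eigenvalues have modulus at least $1/m$. We have $\|(1-P)\Pi\|\le m\|(1-P)G\|$, and so
\begin{align*}
\|(1-P)GP\|&\ge\|(1-P)GP\Pi\|\\
&\ge\|(1-P)G\Pi\|-m\|(1-P)G\|^2\ge Q_{\mu_m}(t)^{1/2}-O(t^2).
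\end{align*}
Here $\mu_m$ is the law of $\Pi_mv_g$, where $\Pi_m$ is the corresponding projection for $g$. By~\eqref{eq:split} and Proposition~\ref{prop:quant},
\[
\liminf_{t\to0}B_f(t)/t^2\ge\{J(\mu)+J(\mu_m)\}/12 .
\]
Letting $m\to\infty$ and using Lemma~\ref{lem:dens}(c) establishes the limit. In particular, $J$ does not depend on the version chosen.

Lemma~\ref{lem:dens}(b) gives $2J\le\|\nabla g\|^2$, with equality in the injective case. Lemma~\ref{lem:tree} gives curves with law $\mu$ and energy at most $4J+4\varepsilon$, for any $\varepsilon>0$. Fact (R) turns these into versions of $f$, which proves the bound $8J$.
\end{proof}

By~\eqref{eq:floor}, no choice of labels or heights can lower the coefficient $2M^2$ in~\eqref{eq:OW} below $J/6$. This floor is positive unless $f$ is constant. For an injective row curve it equals $\|\nabla g\|^2/12$, the counterpart of the constant of Freedman and Diaconis~\cite{FD}. It can be smaller when the curve retraces its path, because a labeling can merge several passes that an ordering keeps apart.

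\section{Determining the histogram risk}

We now return to the random graph. For the maximum likelihood histogram we assume, as in~\cite{OW}, that for some fixed $\gamma\in(0,1)$,
\begin{equation}\label{eq:bounds}
\gamma\le f\le1/\gamma,\qquad\rho_nf\le1-\gamma .
\end{equation}

\begin{theorem}[Risk at an individual graphon]\label{thm:risk}
Let $f$ be a fixed graphon.
\begin{itemize}
\item[(a)] Let $\rho_n$ be nonincreasing with $n^2\rho_n\to\infty$, and let $h_n=\lceil\beta\rho_n^{-1/4}\sqrt n\,\rceil$ for a fixed $\beta>0$. Some sequence of histograms with bandwidths $h_n$ has
\[
\MISE=O\bigl(1/(n\sqrt{\rho_n})\bigr)
\]
if and only if $f$ has a version in $H^1$. The oracle histogram of that version then attains this rate. The rate $o(1/(n\sqrt{\rho_n}))$ is possible at these bandwidths only if $f$ is constant.
\item[(b)] Let $f$ be nonconstant and satisfy~\eqref{eq:bounds}. Let $H=H_n=o(n)$ be integers with $(n/H)^2\log(n/H)\le n\rho_n$. Then, for all large $n$,
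\[
c\,S_f(H/n)\le\frac1H\sum_{h=H}^{2H}\MISE(\hat f_h)\le C\,S_f(H/n).
\]
The constant $c>0$ is absolute, and $C$ depends only on $f$ and $\gamma$. The lower bound holds for all histograms with these bandwidths.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $u_n=n/h_n$, so that $u_n^2\asymp n\sqrt{\rho_n}\to\infty$. Sufficiency follows from Proposition~\ref{prop:risk}(a) in Appendix~\ref{app:three}.

Since $h_n$ is nondecreasing, $u_{n+1}-u_n\le1/h_n\to0$. For large $K$, every subinterval of $[K,2K]$ of length $1/32$ therefore contains some $u_n$. Lemma~\ref{lem:equi}(b) provides a measure $\nu$ on these points with $\kappa(\nu)\ge1/32$. By~\eqref{eq:floor} and~\eqref{eq:key}, any histograms $\tilde f_n$ with bandwidths $h_n$ satisfy
\[
\limsup_{n\to\infty}u_n^2\MISE(\tilde f_n)\ge\frac1{28800}\lim_{K\to\infty}K^2S_f(1/K).
\]
The right side is infinite if $f$ has no version in $H^1$, by Theorem~\ref{thm:sat}(a). It is at least $S_f(1)/28800>0$ if $f$ is nonconstant.

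(b) Put $t=H/n$. The hypothesis gives $n/H^2\le1/\log(1/t)\to0$. Take $K=n/(2H)$, and let $\nu$ be the image of the uniform distribution on $[K,2K]$ under $u\mapsto n/\lceil n/u\rceil$. This map moves points by at most $n/H^2$, so eventually $\kappa(\nu)\ge1/32$. The atoms of $\nu$ are points $n/h$ with $H\le h\le2H$, each of mass at most $2/H$. The lower bound follows from~\eqref{eq:floor} and~\eqref{eq:key}.

For $H\le h\le2H$ we have $h\rho_n\ge t^{-1}\log(1/t)$, so Proposition~\ref{prop:risk}(b) applies for large $n$. Its first term is at most $4S_f(t)$. Its other two terms are $O(t^2)$, and $t^2\le S_f(t)/S_f(1)$.
\end{proof}

Part (a) identifies the largest class of graphons on which the rate of~\cite{OW} holds at the recommended bandwidths. A bounded gradient can be replaced by a square-integrable one, and by nothing weaker. Part (b) shows that, on average over the stated range, maximum likelihood is within a constant factor of the best histogram that could be built with full knowledge of $f$.

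\section{Two applications}

\subsection{Graphons with jumps}

The discussion in~\cite{OW} leaves open the error rates of the histogram when $f$ has finitely many discontinuities parallel to the axes. There are exactly two cases.

\begin{corollary}[Piecewise Lipschitz graphons]\label{cor:jump}
Let $f$ be nonconstant, and Lipschitz on each product of intervals from a finite partition of $[0,1]$. If the support of $\mu_f$ is connected, then $f$ has a version in $H^1$ and $S_f(t)\asymp t^2$ as $t\to0$. Otherwise $S_f(t)\asymp t$.
\end{corollary}

\begin{proof}
The support is the union of the images of finitely many curves, one for each interval. If it is connected, Lemma~\ref{lem:tree}(b) and (R) give a version in $H^1$.

Otherwise the support splits into two compact sets at distance $d>0$, with masses $m$ and $1-m$ in $(0,1)$. Let $v$ have law $\mu_f$, and let $D$ be the preimage of the first set. Then $|v(x)-v(x')|\ge d\,|1_D(x)-1_D(x')|$ almost everywhere. Equations~\eqref{eq:var} and~\eqref{eq:cut} below give $B_f(t)\ge d^2t\,\psi(m,1/t)/2$. Averaging over $1/t\in[K,2K]$ with Lemma~\ref{lem:equi}(a) yields $\frac32S_f(1/K)\ge d^2/(64K)$ for large $K$.

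Only boundedly many intervals of $\cP_t$ contain a jump, so $B_f(t)=O(t)$. Theorem~\ref{thm:two} then gives $S_f(t)=O(t)$.
\end{proof}

Under the conditions of Theorem~\ref{thm:risk}(b), the averaged risk is thus of exact order $(H/n)^2$ in the first case and $H/n$ in the second. Every nonconstant blockmodel falls in the second case.

\subsection{Approximation of measures by equal atoms}

Let $e_N(\mu)=Q_\mu(1/N)^{1/2}$ be the least $W_2$ error in approximating $\mu$ by $N$ atoms of equal mass. Quattrocchi~\cite[\S1.6]{Qua} asks for characterizations of the measures with a given rate of decay, and about singular measures and infinite dimensions. We can answer this for quadratic cost and the rate $1/N$.

\begin{corollary}[The rate $1/N$]
Let $\mu$ be a probability measure with finite second moment on a separable Hilbert space. Then $e_N(\mu)=O(1/N)$ if and only if $\mu$ is the law of a curve of finite energy on $[0,1]$. In that case $N^2e_N(\mu)^2\to J(\mu)/12$.
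\end{corollary}

\begin{proof}
Proposition~\ref{prop:quant} gives sufficiency and the limit. For necessity, take for each integer $K\ge2$ a measure with $K$ equal atoms within $O(1/K)$ of $\mu$. Its own errors $e_N$ are $O(1/K)$ for $K\le N<2K$. Proposition~\ref{prop:order} and Lemma~\ref{lem:equi}(c) order its atoms so that $\Lambda=O(1/K)$. By~\eqref{eq:ramp} we obtain curves $w_K$ of bounded energy whose laws converge to $\mu$.

These curves are uniformly $\frac12$-H\"older. By tightness, for each $\varepsilon>0$ they all spend time at least $1-\varepsilon$ in one compact set, and hence stay within $O(\sqrt\varepsilon)$ of it. Their values thus form a totally bounded set. By the Arzel\`a--Ascoli theorem a subsequence converges uniformly. The limit has law $\mu$, and it has finite energy by lower semicontinuity.
\end{proof}

\section{Discussion}

Smoothness in a one-dimensional latent variable can look like a convenience of the analysis. Our results show that it is built into the use of a single bandwidth. If equal groups approximate a graphon well across a range of group sizes, then a correspondingly smooth ordering exists. The proof finds it from one good histogram, by touring a minimum spanning tree of its rows.

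Some limits should be noted. The rate in Theorem~\ref{thm:risk}(a) is attained by the oracle, and we do not claim it for estimated labels. Theorem~\ref{thm:risk}(b) does not cover smaller bandwidths, where the cost of estimating the labels may dominate, and it concerns the exact likelihood maximizer. Finally, a bandwidth chosen from the data could fall in the exceptional set of Theorem~\ref{thm:two}. The two-community example suggests that a search over individual bandwidths can gain much more than a rule of thumb would predict.

\appendix

\section{Auxiliary results for Theorem~\ref{thm:two}}\label{app:one}

\begin{proposition}[Ordering the bins]\label{prop:order}
Let $\mu=\sum_{a=1}^km_a\delta_{c_a}$ be a probability measure on $\HH$ with every $m_a\ge1/(2K)$, where $K\ge2$. Let $\nu$ be a probability measure on $[K,2K]$. The atoms can be ordered so that
\[
\kappa(\nu)\sum_{a<k}|c_{a+1}-c_a|^2\le48K\int Q_\mu(1/u)\,d\nu(u).
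\]
\end{proposition}

\begin{proof}
Every square-integrable map $v$ satisfies
\begin{equation}\label{eq:var}
\|v-P_tv\|^2=\sum_{I\in\cP_t}\frac1{2|I|}\iint_{I^2}|v(x)-v(x')|^2\,dx\,dx'.
\end{equation}
For a measurable set $D\subset[0,1]$ we claim that
\begin{equation}\label{eq:cut}
\|1_D-P_t1_D\|^2\ge\frac12\sum_{I\in\cP_t}\min(|I\cap D|,|I\setminus D|)\ge\frac t2\,\psi(|D|,1/t).
\end{equation}
The first inequality holds because $I$ contributes $|I\cap D||I\setminus D|/|I|$ to the left side. The sum in the middle is the measure of the symmetric difference between $D$ and some union $D'$ of intervals of $\cP_t$. Either $D'$ or its complement omits the last interval, and so has measure in $t\mathbb Z$. This gives the second inequality.

For $\tau\ge0$, join $a$ and $b$ when $|c_a-c_b|^2\le\tau$, and let $N(\tau)$ count the components of the resulting graph. By Kruskal's algorithm, a minimum spanning tree for the weights $|c_a-c_b|^2$ has exactly $N(\tau)-1$ edges heavier than $\tau$. Its total weight is therefore $L=\int_0^\infty\{N(\tau)-1\}\,d\tau$.

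Let $v$ have law $\mu$, and let $\mathcal D_\tau$ consist of the preimages of the components. Two values in different components have squared distance greater than $\tau$, so
\[
|v(x)-v(x')|^2\ge\frac12\int_0^\infty\sum_{D\in\mathcal D_\tau}\{1_D(x)-1_D(x')\}^2\,d\tau .
\]
The measures $|D|$ do not depend on $v$. Thus \eqref{eq:var} and~\eqref{eq:cut} give
\[
Q_\mu(1/u)\ge\frac1{8K}\int_0^\infty\sum_{D\in\mathcal D_\tau}\psi(|D|,u)\,d\tau,\qquad K\le u\le2K .
\]
When $N(\tau)\ge2$, every $|D|$ lies between $1/(2K)$ and $1-1/(2K)$. Integrating over $u$ gives $\int Q_\mu(1/u)\,d\nu\ge\kappa(\nu)L/(8K)$.

It remains to find an ordering of cost at most $6L$. Let $x_0,\dots,x_{2k-2}$ be a depth-first tour of the tree, which uses each edge once in each direction. List $x_0$, and then for $i=1,\dots,k-1$ list whichever of $x_{2i-1}$ and $x_{2i}$ is farther from the root. Each edge is crossed exactly once from odd to even depth, so each vertex is listed exactly once. Consecutive listed vertices are at most three steps apart along the tour, and these stretches share no step. By Cauchy--Schwarz the cost is at most $3\cdot2L$.
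\end{proof}

The last step is Sekanina's path in the cube of a tree~\cite{Sek}, used for nonmetric costs in~\cite{AB}.

\begin{lemma}[Spread of bandwidths]\label{lem:equi}
\begin{itemize}
\item[(a)] If $\nu$ is uniform on a subset of $[K,2K]$ of measure at least $\eta K$, then $\kappa(\nu)\ge\eta/16$.
\item[(b)] If $\nu$ is the image of the uniform distribution on $[K,2K]$ under a map that moves points by at most $1/32$, then $\kappa(\nu)\ge1/32$.
\item[(c)] If $K\ge2$ is an integer and $\nu$ is uniform on $\{K,\dots,2K-1\}$, then $\kappa(\nu)\ge1/32$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) As $u$ ranges over $[K,2K]$, each of $mu$ and $(1-m)u$ covers an interval of some length $\ell\ge1/2$. In such an interval the set $\{|x|_{\mathbb Z}<\zeta\}$ has measure at most $2\zeta\lceil\ell\rceil\le4\zeta\ell$. Hence $\nu\{\psi<\zeta\}\le8\zeta/\eta$, and $\int\psi\,d\nu\ge\int_0^{\eta/8}(1-8\zeta/\eta)\,d\zeta=\eta/16$.

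(b) Apply (a) with $\eta=1$, and note that $\psi$ is $1$-Lipschitz in $u$.

(c) For integer $u$ we have $\psi(m,u)=|mu|_{\mathbb Z}\ge(1-\cos2\pi mu)/(2\pi)$. Summing a geometric series bounds the average cosine by $1/\{K\sin(\pi/(2K))\}\le2^{-1/2}$. Finally, $(1-2^{-1/2})/(2\pi)>1/32$.
\end{proof}

\section{Auxiliary results for Theorem~\ref{thm:sat}}\label{app:two}

In this appendix $v:[0,1]\to\HH$ is a curve with law $\mu$ and image $\Gamma$, and $p=p_\mu$. We assume that $v$ is nonconstant, since otherwise $Q_\mu=J(\mu)=0$.

We use two classical facts about one-dimensional Hausdorff measure $\len$ in metric spaces; see~\cite[2.10.13]{Fed} and~\cite{AO}. The area formula states that, for Borel $\phi\ge0$,
\[
\int\phi\,|v'|\,dx=\int\sum_{x\in v^{-1}(y)}\phi(x)\,d\len(y).
\]
Golab's theorem states that $\len$ is lower semicontinuous under Hausdorff convergence of compact connected sets.

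Call $y\in\Gamma$ \emph{regular} if $v^{-1}(y)$ is a finite subset of $(0,1)$ at each point of which $v$ has a nonzero derivative.

\begin{proposition}[Equal-mass quantization of a curve]\label{prop:quant}
As $t\to0$, $Q_\mu(t)/t^2\to J(\mu)/12$.
\end{proposition}

\begin{proof}
\emph{Lower bound.} Fix $\varepsilon\in(0,1)$ and define
\begin{align*}
D_t(c)&=\int_0^\infty2r\,\{1-\mu(B(c,rt))/t\}_+\,dr,\\
\phi_t(y)&=\inf_{c\in\HH}\bigl\{(1-\varepsilon)D_t(c)+\varepsilon|y-c|^2/t^2\bigr\}.
\end{align*}
Suppose that $\mu=\sum_a\mu_a$, where each $\mu_a$ has mass at least $t$. Integrating tail probabilities gives $\int|y-c|^2d\mu_a(y)\ge\mu_a(\HH)\,t^2D_t(c)$ for every $c$. This integral is therefore at least $t^2\int\phi_t\,d\mu_a$, and hence $Q_\mu(t)\ge t^2\int\phi_t\,d\mu$.

Let $y$ be regular. Along centers with $|c_t-y|=O(t)$, Lemma~\ref{lem:dens}(a) and Fatou's lemma give
\[
\liminf D_t(c_t)\ge\int_0^\infty2r\{1-2rp(y)\}_+\,dr=\frac1{12p(y)^2}.
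\]
Along centers with $|c_t-y|/t\to\infty$, the second term in $\phi_t$ diverges. Thus $\liminf\phi_t(y)\ge(1-\varepsilon)/\{12p(y)^2\}$. At $\mu$-almost every other point $p=\infty$, by Lemma~\ref{lem:dens}(b). Apply Fatou's lemma again and let $\varepsilon\to0$.

\emph{Upper bound.} Let $w$ be any curve and $\bar w_I$ its mean over $I$. Uniformly over families of disjoint intervals $I$ of length $t$,
\begin{equation}\label{eq:twelve}
\sum_I\int_I|w-\bar w_I|^2\le\{E(w)+o(1)\}\,t^2/12 .
\end{equation}
For $C^1$ curves this follows by Taylor expansion. It extends to all curves by density, since the left side is a squared seminorm bounded by $t^2E(w)/\pi^2$.

Take $w_1,\dots,w_q$ from Lemma~\ref{lem:tree}(a). By Cauchy--Schwarz they have a common modulus of continuity $\omega(t)=o(\sqrt t)$. Treat them in the order $i=q,\dots,2$. From the end of the $i$th map, as modified so far, remove a piece of duration less than $t$, leaving a duration in $t\mathbb Z$. Splice this piece into an earlier map at a time when that map visits the endpoint of $w_i$. By induction, each spliced piece stays within $q\omega(t)$ of the point where it is inserted.

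Concatenate the modified maps, placing the first one last. The result has law $\mu$, and for small $t$ each interval of $\cP_t$ lies within a single modified map. At most $2q+1$ intervals meet a spliced piece or are last. On each of these the oscillation is $o(\sqrt t)$, so together they contribute $o(t^2)$. The other intervals are covered by~\eqref{eq:twelve}. Hence $\limsup Q_\mu(t)/t^2\le\{J(\mu)+\varepsilon\}/12$ for every $\varepsilon>0$.
\end{proof}

\begin{lemma}[Density along a curve]\label{lem:dens}
\begin{itemize}
\item[(a)] At a regular point, $p(y)=\sum_{x\in v^{-1}(y)}1/|v'(x)|$. If also $|c_t-y|=O(t)$ as $t\to0$, then $\limsup\mu(B(c_t,rt))/t\le2rp(y)$ for each $r>0$.
\item[(b)] $\len$-almost every point of $\Gamma$ is regular, and $\mu=p\len$ on the regular points. For almost every $x$, either $v(x)$ is regular, or $v'(x)=0$ and $p(v(x))=\infty$. Moreover,
\[
J(\mu)=\int_\Gamma p^{-1}d\len\le E(v),
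\]
with equality if $v$ is injective.
\item[(c)] Let $\Pi_m$ be increasing orthogonal projections that converge to the identity on the closed span of $\Gamma$. The laws $\mu_m$ of $\Pi_mv$ satisfy $\liminf J(\mu_m)\ge J(\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Suppose that $|v(x)-y|=O(t)$. By compactness, $x$ is close to some $x_j\in v^{-1}(y)$. Since $v'(x_j)\ne0$, we get $x-x_j=O(t)$ and $v(x)=y+(x-x_j)v'(x_j)+o(t)$. A ball of radius $rt+o(t)$ cuts from a line a segment of length at most $2rt+o(t)$, with equality when its center is on the line. Summing over $j$ gives both claims.

(b) The area formula with $\phi=1$ shows that $\len(\Gamma)<\infty$ and that almost every fiber is finite. With $\phi$ the indicator of the set where $v'$ vanishes or does not exist, it shows that this set has a null image. With $\phi=1_{v^{-1}(Z)}$, it shows that
\begin{equation}\label{eq:null}
v'=0\text{ almost everywhere on }v^{-1}(Z)\text{ whenever }\len(Z)=0 .
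\end{equation}
If $v'(x)=0$, then $p(v(x))=\infty$ directly from the definition. For a Borel set $F$ of regular points, taking $\phi=1_{v^{-1}(F)}/|v'|$ gives $\mu(F)=\int_Fp\,d\len$. This yields the formula for $J$. Finally, (a) gives $p(v(x))^{-1}\le|v'(x)|$ almost everywhere, with equality if $v$ is injective.

(c) Apply (b) to $v$ and to each $\Pi_mv$. For almost every $x$ with $v'(x)\ne0$, the point $v(x)$ is regular, and $\Pi_mv(x)$ is regular for $\Pi_mv$ once $m$ is large. The finite fibers $\{x':\Pi_mv(x')=\Pi_mv(x)\}$ decrease to the fiber of $v$, and so eventually equal it. By (a), $p_{\mu_m}(\Pi_mv(x))\to p(v(x))$. Fatou's lemma completes the proof.
\end{proof}

\begin{lemma}[Splitting and joining curves]\label{lem:tree}
\begin{itemize}
\item[(a)] For each $\varepsilon>0$ there are curves $w_1,\dots,w_q$ whose laws sum to $\mu$ and whose energies sum to at most $J(\mu)+\varepsilon$. Each $w_i$ with $i\ge2$ ends at a point visited by an earlier one.
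\item[(b)] Suppose that the images of finitely many curves have a connected union. Then the sum of their laws is the law of one curve, whose energy is four times the sum of their energies.
\end{itemize}
\end{lemma}

\begin{proof}
Starting from any point of a curve, travel at double speed to one end, then to the other end, and then back. This \emph{round trip} has the same duration and law as the curve, and four times its energy. Inserting round trips into one another at common points proves (b).

For (a), choose a dense sequence $y_0,y_1,\dots$ in $\Gamma$, which is arcwise connected. Put $\Gamma_0=\{y_0\}$. If $y_N\notin\Gamma_{N-1}$, form $\Gamma_N$ by adding a simple arc in $\Gamma$ from $y_N$, stopped when it first meets $\Gamma_{N-1}$. Otherwise put $\Gamma_N=\Gamma_{N-1}$. Golab's theorem gives $\len(\Gamma\setminus\bigcup_N\Gamma_N)=0$. By~\eqref{eq:null}, we can fix $N$ so that $\Gamma_N$ contains an arc and $\int_O|v'|^2\le\varepsilon/4$, where $O=\{x:v(x)\notin\Gamma_N\}$.

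Each component $O_j$ of $O$ has an endpoint that $v$ maps to some $z_j\in\Gamma_N$. Let $\bar\mu=\mu|_{\Gamma_N}+\sum_j|O_j|\delta_{z_j}$. Divide this measure among the arcs, assigning each shared point to one arc. On an arc parametrized by length, let $\chi$ be the quantile function of the assigned measure. That measure dominates $p(s)\,ds$, where $p>0$ almost everywhere. For $a<b$, Cauchy--Schwarz therefore gives
\[
\{\chi(b)-\chi(a)\}^2\le(b-a)\int_{\chi(a)}^{\chi(b)}\frac{ds}{p(s)}.
\]
Divide by $b-a$ and sum over any partition. By Riesz's criterion, $\chi$ has energy at most $\int ds/p$. We thus obtain curves that traverse the arcs, with laws summing to $\bar\mu$ and total energy at most $J(\mu)$.

These curves pause at the atoms of $\bar\mu$. For each $j$, replace a separate pause of duration $|O_j|$ at $z_j$ by the round trip along $v|_{\overline{O_j}}$. The modifications have disjoint supports and total energy at most $\varepsilon$, so their sum converges in the Sobolev norm. The resulting curves have the required properties.
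\end{proof}

\section{Auxiliary results for Theorem~\ref{thm:risk}}\label{app:three}

\begin{proposition}[Upper bounds on the risk]\label{prop:risk}
Let $2\le h\le n/2$, and write $t=h/n$ and $\rho=\rho_n$.
\begin{itemize}
\item[(a)] For a graphon $f\in H^1$ and an absolute constant $C$,
\[
\MISE(\hat f_h^*)\le C\bigl\{\|\nabla f\|^2(t^2+1/n)+1/(h^2\rho)\bigr\}.
\]
\item[(b)] Under~\eqref{eq:bounds}, there are constants $C_1$ and $C$, depending only on $\gamma$, such that $h\rho\ge C_1\log(1/t)$ implies
\[
\MISE(\hat f_h)\le C\Bigl\{S_f\bigl(\max(t,n^{-1/2})\bigr)+\frac1{h^2\rho}+\frac{\log(1/t)}{n\rho}\Bigr\}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
For $g\in H^1$ let $s=P_tgP_t$, with heights $s_{ab}$, and put
\[
\Delta=\|f-g\|^2+(t^2+1/n)\|\nabla g\|^2,\qquad\theta_{ij}=\rho f(\xi_i,\xi_j),\qquad\theta^0_{ij}=\rho s_{\tilde z_i\tilde z_j}.
\]
Norms and inner products of arrays are sums over $i<j$. We have $\|f-s\|^2\le C\Delta$, and Lemma~\ref{lem:sample} gives $\E\|\theta-\theta^0\|^2\le Cn^2\rho^2\Delta$. Each block $(a,b)$ contains $N_{ab}\ge h^2/4$ pairs of nodes, and its area in the unit square is at most $4N_{ab}/n^2$.

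(a) Take $g=f$. By Jensen's inequality within blocks,
\[
\|\E(\hat f_h^*\mid\xi)-s\|^2\le C\|\theta-\theta^0\|^2/(n^2\rho^2).
\]
The conditional variance of each height is at most its conditional mean divided by $\rho N_{ab}$. Since $f$ has integral one, the integrated variance has expectation at most $C/(h^2\rho)$. Adding these bounds proves (a).

(b) Rearranging $f$ does not change the risk. It therefore suffices to prove the bound with $\Delta$ in place of the first term, for arbitrary $g\in H^1$. Truncating $g$ does not increase $\Delta$, so we may assume that $g$ also satisfies~\eqref{eq:bounds}.

Let $\Omega$ be the event that, for every $z\in\mathcal Z_k$, all block averages of $A-\theta$ have modulus at most $\gamma\rho/2$. There are at most $\{en/(2h)\}^{4h}$ pairs of possible groups. For large $C_1$, Bernstein's inequality thus gives $\P(\Omega^c)\le2e^{-ch^2\rho}$. We always have $0\le\hat f_h\le\binom n2/\binom h2\le2t^{-2}$. Hence $\Omega^c$ contributes at most $Ct^{-4}e^{-ch^2\rho}\le C/(h^2\rho)$ to the risk.

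On $\Omega$, the number $\hat\rho_n$ and the entries of $\theta$, $\theta^0$ and $\hat\theta_{ij}=\bar A_{\hat z_i\hat z_j}(\hat z)$ all lie in
\[
\mathcal I=[\gamma\rho/2,\ \min(2\rho/\gamma,1-\gamma/2)].
\]
For $x,y\in\mathcal I$, the Bernoulli divergence satisfies $\mathrm{KL}(x,y)\asymp(x-y)^2/\rho$, and $|\logit x-\logit y|\asymp|x-y|/\rho$. Put $\hat W=\logit\hat\theta-\logit\theta^0$. The likelihood of $\hat\theta$ is at least that of $\theta^0$, so
\[
\sum_{i<j}\mathrm{KL}(\theta_{ij},\hat\theta_{ij})\le\sum_{i<j}\mathrm{KL}(\theta_{ij},\theta^0_{ij})+\langle A-\theta,\hat W\rangle .
\]
For a small constant $c_1>0$, it follows that on $\Omega$,
\begin{equation}\label{eq:basic}
c_1\rho\|\hat W\|^2\le C\|\theta-\theta^0\|^2/\rho+\max_{z\in\mathcal Z_k}Y_z .
\end{equation}
Here $Y_z$ is the supremum of $\langle A-\theta,W\rangle-c_1\rho\|W\|^2$ over $W=\logit\vartheta-\logit\theta^0$, where $\vartheta$ has entries in $\mathcal I$ and is constant on the blocks of $z$.

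Condition on $\xi$ and fix $z$. Split $W$ orthogonally into its block averages and a remainder $W'$. Both parts have entries bounded by a constant, and $W'$ does not depend on $\vartheta$. With $Z_{ab}$ the block sums of $A-\theta$, we get $Y_z\le Y'+\sum_{a\le b}Y_{ab}$, where
\[
Y'=\langle A-\theta,W'\rangle-c_1\rho\|W'\|^2,\qquad
Y_{ab}=\min\Bigl\{\frac{Z_{ab}^2}{4c_1\rho N_{ab}},\,C|Z_{ab}|\Bigr\}.
\]
The $Y_{ab}$ are independent, and Bernstein's inequality gives $\P(Y_{ab}>x)\le2e^{-cx}$. For a small constant $\tau>0$ we therefore have $\E e^{\tau Y_{ab}}\le2$, and also
\[
\E e^{\tau Y'}\le\exp\{(C\tau^2-c_1\tau)\rho\|W'\|^2\}\le1 .
\]
Cauchy--Schwarz gives $\E e^{\tau Y_z/2}\le2^{k^2}$. Since $|\mathcal Z_k|\le k^n$, we conclude that $\E(\max_zY_z)_+\le C(k^2+n\log k)$. Now~\eqref{eq:basic} yields
\[
\E\frac{1_\Omega\|\hat\theta-\theta^0\|^2}{n^2\rho^2}\le C\Bigl\{\Delta+\frac1{h^2\rho}+\frac{\log k}{n\rho}\Bigr\}.
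\]

Finally, assign an interval of length $1/n$ to each node. This couples $\hat f_h$ with $s$, and shows that on $\Omega$,
\[
\delta(\hat f_h,s)^2\le C\Bigl\{\frac{\|\hat\theta-\theta^0\|^2}{n^2\rho^2}+\frac1n+\Bigl(\frac{\hat\rho_n}\rho-1\Bigr)^2\Bigr\}.
\]
The term $1/n$ accounts for the diagonal. Edges on disjoint pairs of nodes are independent, so the last square has mean at most $C/n+C/(n^2\rho)$. Both terms are absorbed by the stated bound.
\end{proof}

The likelihood argument follows the pattern of the oracle inequalities in~\cite{GLZ,KTV,GK}.

\begin{lemma}[Replacing latent variables by ranks]\label{lem:sample}
In the notation above, $\E\{f(\xi_1,\xi_2)-s_{\tilde z_1\tilde z_2}\}^2\le C\Delta$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $X_i=(R_i-V_i)/n$, with $V_1,V_2$ uniform and independent of everything else. Write $X=(X_1,X_2)$ and $\Xi=(\xi_1,\xi_2)$. Then $s_{\tilde z_1\tilde z_2}=s(X)$, and $X$ has density at most $2$. Thus $\E\{g(X)-s(X)\}^2\le Ct^2\|\nabla g\|^2$, while $\E\{f(\Xi)-g(\Xi)\}^2=\|f-g\|^2$.

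By the pointwise Sobolev inequality~\cite{Haj}, there is a function $G$ with $\|G\|\le C\|\nabla g\|$ such that $|g(x)-g(y)|\le|x-y|\{G(x)+G(y)\}$ for all $x,y$ outside a null subset of the square. Given $\Xi$, the rank $R_i$ is within $2$ of a $\mathrm{Binomial}(n-2,\xi_i)$ variable. Given $X$, the variable $\xi_i$ is $\mathrm{Beta}(R_i,n+1-R_i)$. Hence both $\E(|X-\Xi|^2\mid\Xi)$ and $\E(|X-\Xi|^2\mid X)$ are at most $C/n$. It follows that $\E\{g(\Xi)-g(X)\}^2\le C\|\nabla g\|^2/n$, and the triangle inequality finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{OW} S.~C. Olhede and P.~J. Wolfe. Network histograms and universality of blockmodel approximation. \emph{Proc. Natl. Acad. Sci. USA} 111 (2014), 14722--14727.
\bibitem{WO} P.~J. Wolfe and S.~C. Olhede. Nonparametric graphon estimation. arXiv:1309.5936.
\bibitem{GLZ} C. Gao, Y. Lu and H.~H. Zhou. Rate-optimal graphon estimation. \emph{Ann. Statist.} 43 (2015).
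\bibitem{KTV} O. Klopp, A.~B. Tsybakov and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.} 45 (2017).
\bibitem{GK} S. Gaucher and O. Klopp. Maximum likelihood estimation of sparse networks with missing observations. arXiv:1902.10605.
\bibitem{JO} S. Janson and S. Olhede. Can smooth graphons in several dimensions be represented by smooth graphons on $[0,1]$? arXiv:2101.07587.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{XB} C. Xu and A. Berger. Best finite constrained approximations of one-dimensional probabilities. \emph{J. Approx. Theory} 244 (2019).
\bibitem{BJ} O. Bencheikh and B. Jourdain. Approximation rate in Wasserstein distance of probability measures on the real line by deterministic empirical measures. arXiv:2012.09729.
\bibitem{Lov} L. Lov\'asz. \emph{Large Networks and Graph Limits}. Amer. Math. Soc., 2012.
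\bibitem{FD} D. Freedman and P. Diaconis. On the histogram as a density estimator: $L_2$ theory. \emph{Z. Wahrsch. Verw. Gebiete} 57 (1981).
\bibitem{Qua} F. Quattrocchi. Asymptotics for optimal empirical quantization of measures. arXiv:2408.12924.
\bibitem{Sek} M. Sekanina. On an ordering of the set of vertices of a connected graph. \emph{Publ. Fac. Sci. Univ. Brno} 412 (1960).
\bibitem{AB} T. Andreae and H.-J. Bandelt. Performance guarantees for approximation algorithms depending on parametrized triangle inequalities. \emph{SIAM J. Discrete Math.} 8 (1995).
\bibitem{Fed} H. Federer. \emph{Geometric Measure Theory}. Springer, 1969.
\bibitem{AO} G. Alberti and M. Ottolini. On the structure of continua with finite length and Golab's semicontinuity theorem. \emph{Nonlinear Anal.} 153 (2017).
\bibitem{Haj} P. Haj{\l}asz. Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.} 5 (1996).
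\end{thebibliography}

\end{document}
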